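\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{Identification from Agreement Patterns in LLM Panels}
\author{Claude}
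\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A panel of LLM reports with arbitrarily dependent errors says nothing about the prevalence $\theta$ of a latent binary label, because both classes may have the same report distribution (Chen, Rambachan and Tamer, 2026). We prove a converse for additive error-components models. Within each class we allow $r$ common factors, with unknown loadings and an unknown distribution, and any number of independent error sources that each reach at most $d$ reports in an unknown pattern. Then either $\theta$ and all accuracies are identified up to swapping the labels, or, after at most $C_d(r+1)$ reports are deleted, the observed law fits a single class with $4r$ factors. No validation data are used. Identification holds whenever the difference between the two class covariance matrices has enough off-diagonal rank, even if a factor moves average responses exactly as the truth does. We give two-model designs in which each model's vote count leaves the identified set at $[0,1]$, while agreement within prompts reduces it to $\{\theta,1-\theta\}$. Under a sign normalization and a rank condition on $O((r+1)d^2)$ binary reports, confidence sets shrink at the parametric rate. Without factors, $2d^2+1$ is exactly the number of informative reports that guarantees first-order identification.
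\end{abstract}
\newpage

\section{Introduction}

A researcher who labels documents with large language models (LLMs) can collect many reports on each document at little cost. The true label $X^*\in\{0,1\}$ is unobserved, and the target is
\[
\theta=\Prob(X^*=1).
\]
\citet{CRT2026} ask what such a panel reveals when errors are arbitrarily dependent. Every $\theta$ is then consistent with the data, since the observed law can serve as the law of both classes. They call this the degenerate decomposition, and they obtain bounds by bringing in accuracy calibrated on external data. At the other extreme, three informative reports identify $\theta$ up to a label swap if they are independent given $X^*$.

Independence fails for LLMs in two ways. Some features of a document, such as its tone or difficulty, mislead all reports at once. Smaller groups of reports also share training data or prompt wording. This paper asks whether replication alone can identify $\theta$ when both kinds of error are present and neither is observed.

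We allow each class to have $r$ common factors and any number of independent local sources that each reach at most $d$ reports. The components enter the conditional mean of a report additively. The analyst knows upper bounds on $d$ and $r$. The loadings, the distributions and the pattern of sources are unknown and may differ across classes. A class-conditional distribution of this kind is a \emph{$(d,r)$-law} (Definition~\ref{def:law}). Every pair of reports may be correlated, and there may be interactions of every order.

This model might seem hopeless, since a factor with an unrestricted distribution can itself be binary and can load on the reports exactly as the truth does. But a factor can produce only a low-rank change in covariances. If the truth also changes which reports tend to err together, no small number of factors can imitate it. Our main result shows that, up to constants, the degenerate decomposition is the \emph{only} obstruction to identification. Table~\ref{tab:summary} gives the resulting cases.

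\begin{table}[ht]
\centering\small
\caption{Identified sets when each class has a $(d,r)$-law}
\label{tab:summary}
\begin{tabular}{p{10.6cm}p{3cm}}
\toprule
Condition & Identified set \\
\midrule
The observed law is itself a $(d,r)$-law. For $r\ge1$ this includes every conditionally independent panel. & $[0,1]$ \\
\addlinespace
No subpanel that omits at most $C_d(r+1)$ reports has a $(d,4r)$-law. & $\{\theta,1-\theta\}$ \\
\addlinespace
The difference of the class covariance matrices has an off-diagonal block of rank above $4r+C_d(r+1)$. & $\{\theta,1-\theta\}$ \\
\bottomrule
\end{tabular}

\smallskip
\footnotesize The constant $C_d$ depends only on $d$.
\end{table}

\paragraph{Paper Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item A converse to degeneracy (Theorem~\ref{thm:dichotomy}). It holds at every parameter value and for every panel size, and its condition involves only the observed law. It follows from a structure theorem for mixtures of any fixed number of $(d,r)$-laws (Theorem~\ref{thm:structure}).
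\item A complete separation between agreement and counts (Theorem~\ref{thm:design}). \citet{CRT2026} argue that the pattern of agreement across prompts carries information that counts lose. In a family of two-model designs with $d=r=2$, we show that counts lose all of it.
\item Explicit panel sizes and parametric rates for binary reports (Theorems~\ref{thm:stable} and~\ref{thm:sharp}). For $d\ge2$, a sign normalization and a rank condition on $96d^2(8r+7)$ reports suffice. Without factors, the number of informative reports that guarantees the parametric rate lies between $2d^2+1$ and $6d^2+1$. The lower value is exact for first-order identification.
\item Identification of a regression on $X^*$ under differential misclassification, when the outcome and covariates obey the same error-components model and the rank condition holds (Corollary~\ref{cor:regression}).
\end{enumerate}
Additivity is a real restriction, and the panels that our bounds require are large. Section~\ref{sec:recommendations} discusses both points.

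\section{Relation to the literature}\label{sec:lit}

\emph{Conditionally independent measurements.} The standard route to identification without gold labels runs through \citet{Kruskal1977}, \citet{DawidSkene1979}, \citet{HallZhou2003}, \citet{Hu2008} and \citet{AMR2009}. \citet{EgamiShin2026} apply it to LLMs after conditioning on observed features of the text, which must account for all shared errors. \citet{DellRambachan2026} suggest bounding violations of independence with external evidence. In our model the shared errors are unobserved, and we restrict their structure but not their size.

\emph{Dependent raters.} \citet{QuTanKutner1996} add a normal random effect to the latent class model, and \citet{AlbertDodd2004} document the sensitivity of estimates to such specifications. For log-linear models, \citet{StanghelliniVantaggi2013} characterize local identification given a known graph, and \citet{MontufarMorton2017} give conditions under which mixtures have the expected dimension. \citet{BPK2026} show that class-specific Ising couplings carry information for predicting the label. To our knowledge, no earlier result gives global identification with unknown local dependence and common factors of unrestricted distribution.

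\emph{Tools.} Cumulants as measures of interaction appear in \citet{Streitberg1990}, and we use the square-free generating functions of \citet{SturmfelsZwiernik2013}. We remove factors by quasi-differencing, as in \citet{HNR1988}. Our rank conditions on disjoint blocks resemble those of \citet{AndersonRubin1956}, and learning from shifts in covariances recalls \citet{Rigobon2003}. \citet{BelkinSinha2010} apply Hilbert's basis theorem to moments of mixtures, and \citet{LiuMoitra2021} eliminate Gaussian components by differentiating generating functions. We use both ideas. The added difficulty is that binary reports supply only multilinear moments, so the generating functions lie in a ring with zero divisors. For linear forms, Lemma~\ref{lem:zerodiv} is in essence the rank theorem of \citet{Gottlieb1966}. The maximal-product step in Lemma~\ref{lem:matching} is modeled on \citet{Yu1999}.

\section{Framework and nonidentification}\label{sec:framework}

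\subsection{Reports and generating functions}

List the reports on an item as $R=(R_1,\dots,R_n)$. With $J$ models and $M$ prompts, $n=JM$. The observed law is
\begin{equation}
\pi=(1-\theta)f_0+\theta f_1,
\label{eq:mixture}
\end{equation}
where $f_z$ is the law of $R$ given $X^*=z$. We call $(\theta,f_0,f_1)$ a \emph{decomposition} of $\pi$. For binary reports, the class means $\E_{f_z}R$ determine all sensitivities and specificities. Sections~\ref{sec:framework}, \ref{sec:agreement} and~\ref{sec:regression} also allow real-valued reports, provided products of distinct reports are integrable.

Let $\calA=\R[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$. Each $P\in\calA$ has a unique expansion $\sum_SP_St^S$, where $t^S=\prod_{i\in S}t_i$. We say that $P$ \emph{contains} $t^S$ if $P_S\ne0$, and its degree is the largest such $|S|$. An element with a nonzero constant term is a unit. Every other element is nilpotent, so the exponential and logarithmic series below are finite. For a law $f$, put
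\[
G_f=\E_f\prod_{i=1}^n(1+t_iR_i)\in\calA .
\]
The coefficient of $t^S$ in $\log G_f$ is the joint cumulant of $(R_i)_{i\in S}$. In particular, the coefficient of $t_i$ is a mean and that of $t_it_j$ is a covariance. We write $G_z$ for $G_{f_z}$ and define
\[
D_{ij}=\operatorname{Cov}(R_i,R_j\mid X^*=1)-\operatorname{Cov}(R_i,R_j\mid X^*=0),\qquad i\ne j.
\]
An \emph{off-diagonal block} of $D$ is a submatrix $D[I,I']$ with $I\cap I'=\emptyset$.

Two algebra homomorphisms are used throughout. Setting $t_i=0$ deletes report $i$. Setting $t_i=u_ix$ for all $i$ in a group $I$, where $x$ is a new variable with $x^2=0$, replaces the group by the single report $\sum_{i\in I}u_iR_i$.

\subsection{Common factors and local sources}

\begin{definition}\label{def:law}
Let $d\ge1$ and $r\ge0$. A law $f$ is a \emph{$(d,r)$-law} if
\begin{equation}
\log G_f=Q+\psi(\lambda_1,\dots,\lambda_r),
\label{eq:law}
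\end{equation}
where $\deg Q\le d$, the \emph{loading forms} $\lambda_1,\dots,\lambda_r$ are linear in $t$, and $\psi$ is a polynomial of any degree. Neither $Q$ nor $\psi$ has a constant term. The identified set $\Theta_{d,r}(\pi)$ consists of all $\theta\in[0,1]$ for which \eqref{eq:mixture} holds with two $(d,r)$-laws.
\end{definition}

\begin{proposition}[Error components]\label{prop:components}
Suppose that, given $X^*=z$, a factor $\xi\in\R^r$ and sources $\zeta_1,\dots,\zeta_L$ are independent. Suppose that, given these as well, the reports are independent with
\[
\E[R_i\mid X^*=z,\xi,\zeta]=\mu_i+\Lambda_i\xi+\sum_{l=1}^Lg_{li}(\zeta_l).
\]
Assume that $\xi$ and each $g_{li}(\zeta_l)$ have all moments, and that for each $l$ at most $d$ of the functions $g_{li}$ are nonzero. Then $f_z$ is a $(d,r)$-law.
\end{proposition}

\begin{proof}
If $p_i$ denotes the conditional mean, then $G_z=\E\prod_i(1+t_ip_i)=\E\exp(\sum_it_ip_i)$. By independence, $\log G_z$ is the sum of $\sum_i\mu_it_i$, one term for $\xi$ and one term for each source. The term for $\xi$ is a polynomial in the $r$ coordinates of $\sum_it_i\Lambda_i$. The term for a source involves at most $d$ variables, so it has degree at most $d$.
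\end{proof}

Every ingredient may depend on $z$. The coordinates of $\xi$ may be dependent, so they can be nonlinear functions of a single latent difficulty.

\subsection{Degeneracy}

\begin{proposition}[A low-rank truth is absorbed by the factors]\label{prop:degeneracy}
If $\pi$ is a $(d,h)$-law, then $\Theta_{d,h}(\pi)=[0,1]$. This is the case whenever, for some $Q$ of degree at most $d$, both $\log G_0-Q$ and $\log G_1-\log G_0$ are polynomials in the same $h$ linear forms.
\end{proposition}

\begin{proof}
For the first claim take $f_0=f_1=\pi$, as in Proposition~1 of \citet{CRT2026}. For the second, write $\log G_\pi=\log G_0+\log\{1-\theta+\theta\exp(\log G_1-\log G_0)\}$.
\end{proof}

For conditionally independent reports, $\log G_0$ and $\log G_1$ are linear, so $\pi$ is a $(1,1)$-law. Once the analyst admits a single factor, such a panel identifies nothing, however accurate it is. Identification must therefore come from dependence.

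\section{Identification by agreement}\label{sec:agreement}

\subsection{A transparent special case}

The mechanism is easiest to see when $d=2$. We use the fact that restricting both arguments of a bilinear form to subspaces of codimension at most $h$ lowers its rank by at most $2h$.

\begin{proposition}[Pairwise sources]\label{prop:pairwise}
Let $f_0,f_1$ be $(2,r)$-laws and let $0<\theta<1$. Suppose that six disjoint groups of reports $I_b,I_b'$, $b=1,2,3$, satisfy $\rank D[I_b,I_b']\ge8r+31$. Then $\Theta_{2,r}(\pi)=\{\theta,1-\theta\}$.
\end{proposition}

\begin{proof}
Take a rival decomposition $(\tilde\theta,\tilde f_0,\tilde f_1)$. Comparing $f_1,\tilde f_0,\tilde f_1$ with $f_0$ gives three differences of mean vectors and three differences of covariance matrices. For $b=1,2,3$ in turn, choose vectors $u_b$ and $v_b$ supported on $I_b$ and $I_b'$. Require each to be orthogonal to the $4r$ loading vectors, to the three mean differences, and to the images of the earlier pairs under the three covariance differences. These are at most $4r+15$ conditions on each vector, so we can also arrange that $c_b=u_b^\top Dv_b\ne0$.

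Substitute $t=\sum_b(x_bu_b+y_bv_b)$ and put $w_b=x_by_b$. The loading forms vanish, and for each of the four laws $\log G_f-\log G_0$ becomes linear in $w_1,w_2,w_3$. In
\[
\log(G_\pi/G_0)=\log\Bigl\{1-\theta+\theta\exp\sum_bc_bw_b\Bigr\},
\]
the coefficient of $w_aw_b$ is $\kappa_{ab}=\theta(1-\theta)c_ac_b$, and that of $w_1w_2w_3$ is $\kappa_{123}=\theta(1-\theta)(1-2\theta)c_1c_2c_3$. The rival gives the same formulas with its own $\tilde\theta$ and $\tilde c_b$, because $\log(\tilde G_0/G_0)$ is linear in the $w_b$. Since
\[
\frac{\kappa_{123}^2}{\kappa_{12}\kappa_{13}\kappa_{23}}=\frac1{\theta(1-\theta)}-4,
\]
we get $\tilde\theta(1-\tilde\theta)=\theta(1-\theta)$.
\end{proof}

For larger $d$, higher cumulants survive this construction and link the three pairs. The classes might also differ only in higher cumulants. The general argument has to handle both problems.

\subsection{Three algebraic facts}

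The first fact is that an element of $\calA$ can annihilate a low-degree element only if one of its own small powers vanishes.

\begin{lemma}[Zero divisors]\label{lem:zerodiv}
Let $q\ne0$ have degree at most $j$, and let $e\ge1$. If $\gamma^eq=0$, then $\gamma^{e+2j}=0$.
\end{lemma}

\begin{proof}
Let $t^S$ be a monomial of largest degree in $q$. Write $\gamma=\alpha+\beta$, where $\alpha$ is free of the variables in $S$ and $\beta$ lies in the ideal they generate. Then $\beta^{j+1}=0$. Hence $\alpha^{e+j}=(\gamma-\beta)^{e+j}$ is a multiple of $\gamma^e$, and $\alpha^{e+j}q=0$. View $q$ as a polynomial in the variables of $S$, with coefficients in the other variables. By maximality, its coefficient on $t^S$ is a nonzero real number. Therefore $\alpha^{e+j}=0$, and $(\alpha+\beta)^{e+2j}=0$.
\end{proof}

For $\gamma$ without constant term, let $\nu(\gamma)$ be the largest $p\ge0$ with $\gamma^p\ne0$. The binomial theorem gives $\nu(\gamma+\gamma')\le\nu(\gamma)+\nu(\gamma')$, and homomorphisms cannot increase $\nu$. Terms of opposite sign may cancel in $\gamma^p$. The second fact limits this cancellation.

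\begin{lemma}[Disjoint monomials]\label{lem:matching}
Put $m_1=1$ and $m_d=(d+1)\{1+2(d-1)m_{d-1}\}$, so that $m_2=9$. If $\gamma$ has no constant term, has degree at most $d$ and contains $m$ pairwise disjoint monomials, then $\nu(\gamma)\ge m/m_d$.
\end{lemma}

\begin{proof}
For linear $\gamma$, $\nu(\gamma)$ is the number of nonzero coefficients. Let $d\ge2$ and $m\ge1$. Call the monomials $t^{S_1},\dots,t^{S_m}$ and pick $i_b\in S_b$. The part of $\gamma$ that has degree one in the picked variables is
\[
\gamma^\circ=\sum_{b=1}^mt_{i_b}\gamma_b .
\]
Each $\gamma_b$ is free of the picked variables, has degree at most $d-1$ and contains $t^{S_b\setminus\{i_b\}}$. Multiplying all picked variables by a common scalar is a homomorphism. By interpolation, $\gamma^\circ$ is a linear combination of $d+1$ such images of $\gamma$. Hence $p=\nu(\gamma^\circ)$ satisfies $p\le(d+1)\nu(\gamma)$.

Expanding the powers of $\gamma^\circ$ shows that $p$ is the largest size of a set $B$ with $q=\prod_{b\in B}\gamma_b\ne0$. Fix such a $B$. If $p=m$ we are done. Otherwise each $\gamma_b$ with $b\notin B$ annihilates $q$, and so has no constant term. A generic linear combination $\gamma'$ of these $\gamma_b$ contains $m-p$ disjoint monomials and annihilates $q$. Since $\deg q\le(d-1)p$, Lemma~\ref{lem:zerodiv} gives $\nu(\gamma')\le2(d-1)p$. By induction, $m-p\le2(d-1)m_{d-1}p$. Thus $m\le m_d\,\nu(\gamma)$.
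\end{proof}

The third fact carries the linear independence of exponentials over to rings with zero divisors.

\begin{lemma}[Exponential identities]\label{lem:null}
For each $K$ and $d$ there is an integer $e\ge1$ with the following property. Let $\calB$ be a commutative $\R$-algebra, and suppose that in $\calB[[s]]$
\begin{equation}
\sum_{a=1}^Kq_a(s)\exp P_a(s)=\sum_{a=1}^K\tilde q_a(s)\exp\tilde P_a(s).
\label{eq:expidentity}
\end{equation}
Here $q_a,\tilde q_a,P_a,\tilde P_a\in\calB[s]$ have degree at most $d$, and $P_a(0)=\tilde P_a(0)=0$. Let $P_{a1}$ be the coefficient of $s$ in $P_a$. Then $H_k^e=0$ for $k=1,\dots,K$, where
\[
H_k=\Bigl(\sum_aq_a(0)^k-\sum_a\tilde q_a(0)^k\Bigr)\prod_aq_a(0)\prod_{a<b}(P_{a1}-P_{b1}).
\]
\end{lemma}

\begin{proof}
Treat the finitely many coefficients of these polynomials as indeterminates. Matching powers of $s$ in \eqref{eq:expidentity} gives real polynomial equations in them. We claim that $H_k$ vanishes at every complex solution.

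We may assume that the $q_a$ are nonzero and the $P_a$ are distinct. Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb C[s]$. (Divide a relation by one exponential, differentiate until that term disappears, and induct.) So every $P_a$ occurs among the $\tilde P_b$. Both lists have length $K$, so the matching is a permutation $\sigma$, and $q_a=\tilde q_{\sigma(a)}$. The first factor of $H_k$ is then zero.

By Hilbert's Nullstellensatz, a power of $H_k$ lies in the ideal generated by the equations. Taking real parts gives a real polynomial identity, which can be evaluated in any $\calB$.
\end{proof}

\subsection{Contrasts and witnesses}

Let $\Lambda$ be an $n\times h$ matrix with rows $\Lambda_i$, and let $\lambda=\sum_it_i\Lambda_i$ be the corresponding vector of linear forms. A \emph{contrast} is a vector $u\in\R^n$ with $u^\top\Lambda=0$ and at most $h+1$ nonzero entries. Let $P\in\calA$ have degree at most $d$ and no constant term. A \emph{witness} for $P$ is a contrast $u$ together with a set $S$, disjoint from $\supp u$, such that
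\[
|S|\le d-1,\qquad\sum_iu_iP_{S\cup\{i\}}\ne0 .
\]
A witness uses the reports in $S\cup\supp u$, of which there are at most $h+d$.

\begin{lemma}[No witness implies low rank]\label{lem:witness}
Suppose that no witness for $P$ uses only reports in a set $I$. Then there is $I^\circ\subseteq I$ with $|I\setminus I^\circ|\le dh$ such that $P$ is a polynomial in $\lambda$ once the reports outside $I^\circ$ are deleted.
\end{lemma}

\begin{proof}
For $k=1,\dots,d$, let $B_k$ index a basis chosen from the rows $\Lambda_i$ with $i\in I\setminus(B_1\cup\dots\cup B_{k-1})$. Put $I^\circ=I\setminus(B_1\cup\dots\cup B_d)$. Each row indexed by $I^\circ$ lies in the span of each of these bases. So there are linear maps $\beta_k:\R^h\to\R^{B_k}$ such that $\mathbf e_i-\beta_k(\Lambda_i)$ is a contrast for all $i\in I^\circ$. Here $\mathbf e_i$ is the $i$th unit vector.

For vectors with disjoint supports in $I$, write
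\[
P(v_1,\dots,v_k)=\sum_{i_1,\dots,i_k}v_{1,i_1}\cdots v_{k,i_k}P_{\{i_1,\dots,i_k\}}.
\]
There is no witness, so this vanishes when one argument is a contrast. For distinct $i_1,\dots,i_k\in I^\circ$, replacing one argument at a time gives
\[
P_{\{i_1,\dots,i_k\}}=P\bigl(\beta_1(\Lambda_{i_1}),\dots,\beta_k(\Lambda_{i_k})\bigr)=T_k(\Lambda_{i_1},\dots,\Lambda_{i_k}),
\]
where $T_k$ is a fixed $k$-linear form on $\R^h$. After the deletion, the degree-$k$ part of $P$ is therefore $T_k(\lambda,\dots,\lambda)/k!$.
\end{proof}

\subsection{A converse to degeneracy}

\begin{theorem}[Structure of nonidentified mixtures]\label{thm:structure}
For each $K\ge2$ and $d\ge1$ there is an integer $C(K,d)$ such that the following holds for all $n$ and $r$. Suppose that
\[
\sum_{a=1}^K\theta_af_a=\sum_{a=1}^K\tilde\theta_a\tilde f_a,
\]
where the weights on each side sum to one, $\theta_a>0$, $\tilde\theta_a\ge0$, and all $2K$ laws are $(d,r)$-laws. Then at least one of the following is true.
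\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=1pt]
\item For some permutation $\sigma$ and all $a$, $\tilde\theta_{\sigma(a)}=\theta_a$ and $\E_{\tilde f_{\sigma(a)}}R=\E_{f_a}R$.
\item For some $a\ne b$, after at most $C(K,d)(r+1)$ reports are deleted, $\log G_{f_a}-\log G_{f_b}$ is a polynomial in the $2Kr$ loading forms.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that (i) fails. Fix representations \eqref{eq:law} of all $2K$ laws, with low-degree parts $Q_a$ and $\tilde Q_a$. Stack the $h=2Kr$ loading vectors as the columns of $\Lambda$.

\emph{Step 1: isolate one discrepancy.} The vectors $\theta_a(1,\E_{f_a}R)$ and $\tilde\theta_a(1,\E_{\tilde f_a}R)$ form different multisets. For each permutation, pick one coordinate on which it fails to match them. The multisets therefore still differ when we keep only the first coordinate and a set $I_0$ of at most $K!$ reports. For a generic choice of $W=c_0+\sum_{i\in I_0}c_iR_i$, the numbers $w_a=\theta_a\E_{f_a}W$ are nonzero and differ, as a multiset, from the numbers $\tilde w_a=\tilde\theta_a\E_{\tilde f_a}W$. By Newton's identities,
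\begin{equation}
\sum_aw_a^k\ne\sum_a\tilde w_a^k\qquad\text{for some }1\le k\le K.
\label{eq:powersum}
\end{equation}

\emph{Step 2: collect witnesses.} Take $e$ from Lemma~\ref{lem:null} and put $m=m_de(1+dK^2)$. For each pair $a<b$ in turn, try to select $m$ witnesses for $Q_a-Q_b$. Each new witness must avoid $I_0$ and all reports used so far. If the selection gets stuck at a pair $(a,b)$, apply Lemma~\ref{lem:witness} to the remaining reports. This gives (ii), with at most
\[
K!+K^2m(h+d)+dh
\]
deletions. That number is at most $C(K,d)(r+1)$ for a suitable constant. It remains to show that the selection cannot be completed.

\emph{Step 3: remove the factors.} Suppose it is completed. Let $\partial_i$ extract the coefficient of $t_i$. With the variables in $I_0$ set to zero on the right,
\begin{equation}
\theta_a\E_{f_a}\Bigl[W\prod_{i\notin I_0}(1+t_iR_i)\Bigr]=\theta_a\Bigl(c_0+\sum_{i\in I_0}c_i\,\partial_i\log G_{f_a}\Bigr)G_{f_a}.
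\label{eq:tilt}
\end{equation}
The sum of these expressions over $a$ is the same for both mixtures. For each selected contrast $u$, substitute $t_i=s\,u_ix_u$ on $\supp u$. Here $x_u$ is a new variable with square zero and $s$ is an ordinary indeterminate. Let $\calB$ be the square-free algebra in the $x_u$ and the remaining $t_i$.

Since $u^\top\Lambda=0$, the loading forms do not involve $s$ after the substitution. The terms $\psi(\lambda)$ and $\partial_i\psi(\lambda)$ are polynomials in those forms, so they do not involve $s$ either. Thus \eqref{eq:tilt} becomes $q_a(s)\exp P_a(s)$, where $P_a$ collects the terms of $Q_a$ that involve $s$. Both $q_a$ and $P_a$ have degree at most $d$ in $s$, and $q_a(0)\in\calB$ has constant term $w_a$. The same holds for the rival mixture.

Lemma~\ref{lem:null} now applies. By \eqref{eq:powersum} and $w_a\ne0$, the first two factors of $H_k$ are units. Therefore
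\begin{equation}
\prod_{a<b}\gamma_{ab}^{\,e}=0,\qquad\gamma_{ab}=P_{a1}-P_{b1}.
\label{eq:productzero}
\end{equation}

\emph{Step 4: contradiction.} The element $\gamma_{ab}\in\calB$ has degree at most $d$ and no constant term. Each witness $(u,S)$ for $Q_a-Q_b$ shows that it contains $x_ut^S$. These $m$ monomials are disjoint, so Lemma~\ref{lem:matching} gives $\nu(\gamma_{ab})\ge e+deK^2$. Every partial product in \eqref{eq:productzero} has degree at most $deK^2/2$. By Lemma~\ref{lem:zerodiv}, multiplying a nonzero partial product by the next factor leaves it nonzero. This contradicts \eqref{eq:productzero}.
\end{proof}

\begin{theorem}[Identification or degeneracy]\label{thm:dichotomy}
Let $C_d=C(2,d)$, and let $\pi$ be a mixture of two $(d,r)$-laws. At least one of the following is true.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=1pt]
\item $\Theta_{d,r}(\pi)=\{\theta,1-\theta\}$ for some $0<\theta<1$. All decompositions into $(d,r)$-laws have the same prevalence and class means, up to a swap of the two labels.
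\item After at most $C_d(r+1)$ reports are deleted, the remaining reports have a $(d,4r)$-law $\pi^\circ$. In particular, $\Theta_{d,4r}(\pi^\circ)=[0,1]$.
\end{enumerate}
Alternative \textup{(i)} holds whenever, for one such decomposition with $0<\theta<1$, the matrix $D$ has an off-diagonal block of rank greater than $4r+C_d(r+1)$.

For $d=2$ no deletion is needed. If \textup{(i)} fails, then $\Theta_{2,r^*}(\pi)=[0,1]$ with $r^*=4r+2C_2(r+1)$.
\end{theorem}

\begin{proof}
Fix a decomposition with $0<\theta<1$. One exists, because a decomposition with prevalence $0$ or $1$ makes $\pi$ itself a $(d,r)$-law. Suppose that (i) fails. Apply Theorem~\ref{thm:structure} to a rival decomposition that violates it. After a set $B$ of at most $C_d(r+1)$ reports is deleted, $\log G_1-\log G_0$ is a polynomial in $4r$ forms, which include the loading forms of $f_0$. Proposition~\ref{prop:degeneracy} gives (ii).

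The quadratic part of that polynomial shows that, outside $B$ and off the diagonal, $D$ agrees with a matrix of rank at most $4r$. An off-diagonal block has at most $|B|$ rows and columns in $B$ in total. Its rank is therefore at most $4r+|B|$, which proves the rank criterion.

Finally let $d=2$. The terms of $Q_1-Q_0$ that involve $B$ have the form $\sum_{i\in B}t_i(c_i+L_i)$ with each $L_i$ linear. On the full panel, $\log G_1-\log G_0$ is thus a polynomial in the $4r$ loading forms and the $2|B|$ forms $t_i,L_i$. Proposition~\ref{prop:degeneracy} applies again.
\end{proof}

\begin{remark}[Labels]\label{rem:orient}
Call a decomposition \emph{oriented} if $\E_{f_1}R_1\ge\E_{f_0}R_1$. Suppose the analyst imposes this and the true inequality is strict. Then alternative (i) gives a single value of $\theta$ and of every class mean.
\end{remark}

\section{The two-way design: agreement versus counts}\label{sec:design}

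Let two named models answer $M$ exchangeable prompts, with reports $R_{jm}$. Following \citet{CRT2026}, we compare two summaries. The model-count vector is $T=(T_1,T_2)$, with $T_j=\sum_mR_{jm}$. The pattern histogram $\calN$ counts the prompts that give each of the four response patterns. Write $\Theta_T$ and $\Theta_\calN$ for the identified sets based on their laws, when each class is only assumed to have a prompt-exchangeable $(2,2)$-law.

Generate the data as follows. Fix $0<\theta<1$ and $0\le a_0<a_1\le\delta<1/2$. Given $X^*=z$, draw item-level propensities $(p_1,p_2)$ from any density on $[\delta,1-\delta]^2$, which may depend on $z$. Independently draw fair signs $\zeta_1,\dots,\zeta_M$. Then draw the reports independently, with
\[
\Prob(R_{jm}=1\mid X^*=z,p,\zeta)=p_j+a_z\zeta_m .
\]
The wording of a prompt thus pushes both models in the same direction, and it matters more for positive items.

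\begin{theorem}[Counts lose all identifying content]\label{thm:design}
Let $M\ge144$. Then $\Theta_\calN=\{\theta,1-\theta\}$. If $a_1$ is small enough, given $M$, $\theta$ and the two densities, then $\Theta_T=[0,1]$.
\end{theorem}

\begin{proof}
Both classes have $(2,2)$-laws by Proposition~\ref{prop:components}. A prompt-exchangeable law is determined by the law of $\calN$. Choose three disjoint sets of $48$ prompts, and let $I_b$ and $I_b'$ be the reports of the two models on the $b$th set. The block $D[I_b,I_b']$ is $a_1^2-a_0^2$ times the identity, plus a constant matrix. Its rank is at least $47=8\cdot2+31$, so Proposition~\ref{prop:pairwise} gives the first claim.

Let $\mathcal K$ be the convex set of all mixtures of $\mathrm{Bin}(M,p_1)\otimes\mathrm{Bin}(M,p_2)$ over $p\in[0,1]^2$. At $a_0=a_1=0$ the law of $T$ lies in $\mathcal K$, and its mixing law has a density. We claim that it is interior to $\mathcal K$ among all laws on $\{0,\dots,M\}^2$. If not, a supporting hyperplane gives a nonzero function $\varphi$ such that $\E_p\varphi(T)$ is nonnegative and integrates to zero against that density. But $\E_p\varphi(T)$ is a nonzero polynomial in $p$, since the Bernstein polynomials are linearly independent. This is impossible.

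By continuity, the law of $T$ stays in $\mathcal K$ for small $a_1$. It is then generated by a single prompt-exchangeable $(1,2)$-law. Using that law for both classes supports every prevalence.
\end{proof}

\section{Panel size and inference}\label{sec:inference}

The constant $C_d$ comes from the Nullstellensatz, and we have not made it explicit. This section gives explicit quadratic bounds when the classes differ in means or in covariances. Reports are now binary. A report is \emph{informative} if its two class means differ.

\subsection{Exponentials that are ratios of low degree}

Give $x_k$ weight $k$ and $s$ weight one.

\begin{lemma}[Two degree bounds]\label{lem:weight}
Let $\Phi\in\R[x_1,\dots,x_d,s]$. Suppose that both $\Phi(x_1,\dots,x_d,s)$ and $\Phi(x_1+s,\dots,x_d+s^d,s)$ have degree at most $a$ in $s$. Then every monomial of $\Phi$ has weight at most $2da$.
\end{lemma}

\begin{proof}
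Put $y_k=x_k-s^k$. Working modulo $z^{d+1}$, define $U_k$ and $V_k$, each of weight $k$, by
\[
\sum_{k=0}^dU_kz^k\equiv\exp\Bigl(-\sum_{k=1}^d\frac{x_kz^k}{k}\Bigr),\qquad
\sum_{k=0}^dV_kz^k\equiv\exp\Bigl(\sum_{k=1}^d\frac{y_kz^k}{k}\Bigr).
\]
The product of these series is $1-sz$, so $s=-U_1-V_1$. The changes of variables from $x$ to $(U_1,\dots,U_d)$ and from $y$ to $(V_1,\dots,V_d)$ are triangular and invertible. By hypothesis, $\Phi$ has degree at most $a$ in $s$ both as a polynomial in $(U,s)$ and as a polynomial in $(V,s)$.

Let $b_k=\sum_{i+j=k}u_iv_j$ and $\calC=\R[u_0,\dots,u_d,v_0,\dots,v_d]/(b_2,\dots,b_d)$. Once $u_0v_0$ is inverted, the relations determine $v_2,\dots,v_d$. Hence $u_k\mapsto u_0U_k$ and $v_k\mapsto v_0V_k$ identify $\calC[1/(u_0v_0)]$ with $\R[x,s][u_0^{\pm1},v_0^{\pm1}]$.

We use a standard fact \citep[Section~2.1]{BrunsHerzog1998}. Homogeneous polynomials of positive degree form a regular sequence, in every order, if the codimension of their complex zero set equals their number. The zero set of $b_2,\dots,b_d,u_0,v_0$ is the union over $1\le i\le d$ of the spaces
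\[
u_0=\dots=u_{i-1}=0,\qquad v_0=\dots=v_{d-i}=0,
\]
and each has codimension $d+1$. So $u_0$ and $v_0$ are not zero divisors in $\calC$, and $v_0$ is not a zero divisor modulo $u_0$. It follows that $\calC$ embeds in the localization and that $\calC[1/u_0]\cap\calC[1/v_0]=\calC$.

Consider $F=(u_0v_0)^a\Phi$. Both $U_k=u_k/u_0$ and $v_0s=-v_0u_1/u_0-v_1$ lie in $\calC[1/u_0]$, so $F$ does too. By symmetry $F\in\calC[1/v_0]$, and hence $F\in\calC$. The ring $\calC$ is graded by degree in $u$ and degree in $v$, and $F$ has degree $a$ in each. Therefore $\Phi$ is a linear combination of products of $a$ of the $U_k$ with $a$ of the $V_k$. Each product has weight at most $2da$.
\end{proof}

Let $\ell\in\calA$ have homogeneous parts $\ell_1,\dots,\ell_d$ and no constant term. Define $\tau(\ell)$ as the largest degree of a nonzero product of these parts, with repetitions allowed. The empty product has degree zero.

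\begin{lemma}[Low-degree relations]\label{lem:ratio}
If $\tau(\ell)>2da$ and $q\exp\ell=p$, where $p$ and $q$ have degree at most $a$, then $p=q=0$.
\end{lemma}

\begin{proof}
Suppose that $q\ne0$. Write $p_i$ and $q_i$ for homogeneous parts, and let $j$ be the lowest degree in $q$. Replacing $t$ by $st$ and cancelling $s^j$ gives
\[
\Bigl(\sum_{i=0}^{a-j}s^iq_{j+i}\Bigr)\exp\Bigl(\sum_ks^k\ell_k\Bigr)=\sum_{i=0}^{a-j}s^ip_{j+i}.
\]
Fix $w>2d(a-j)$ and a linear functional $\varphi$ on $\calA$ that vanishes outside degree $w+j$. The polynomial
\[
\Phi(x,s)=\varphi\Bigl[\Bigl(\sum_{i=0}^{a-j}s^iq_{j+i}\Bigr)\exp\Bigl(\sum_kx_k\ell_k\Bigr)\Bigr]
\]
is homogeneous of weight $w$. It satisfies both bounds of Lemma~\ref{lem:weight} with $a-j$ in place of $a$, so it is zero. Setting $s=0$ and varying $\varphi$ and $w$, we find that every product of the $\ell_k$ of degree above $2d(a-j)$ annihilates $q_j$.

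Now argue as in Lemma~\ref{lem:zerodiv}. Choose a monomial $t^S$ of $q_j$. Split $\ell_k=\alpha_k+\beta_k$, with $\alpha_k$ free of the variables in $S$ and $\beta_k$ in their ideal. Any product of $j+1$ of the $\beta_k$ vanishes. Expanding $\alpha_k=\ell_k-\beta_k$ shows that a product of the $\alpha_k$ of degree above $2d(a-j)+dj$ annihilates $q_j$. Taking the coefficient of $t^S$ shows that this product is zero. Expanding $\ell_k=\alpha_k+\beta_k$ then gives $\tau(\ell)\le2d(a-j)+2dj=2da$, a contradiction.
\end{proof}

\subsection{Panels without factors}

Let $\omega=(\theta,Q_0,Q_1)$, where $Q_0$ and $Q_1$ have degree at most $d$ and no constant term. Define
\[
\Gamma(\omega)=(1-\theta)\exp Q_0+\theta\exp Q_1,\qquad\ell=Q_1-Q_0 .
\]

\begin{proposition}[Local and global uniqueness]\label{prop:nofactor}
Let $0<\theta<1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em,itemsep=1pt]
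\item If $\tau(\ell)>2d^2$, the derivative of $\Gamma$ at $\omega$ is injective.
\item Let $\Gamma(\tilde\omega)=\Gamma(\omega)$ with $0\le\tilde\theta\le1$, and let $k\in\{1,2\}$. Suppose that, after at most one variable is set to zero, $Q_0,Q_1,\tilde Q_0,\tilde Q_1$ agree in degrees below $k$ and $\ell_k^p\ne0$ for some $p$ with $kp>(4k+2)d^2$. Then $\tilde\omega=\omega$ up to a label swap.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A direction in the kernel satisfies $\{(1-\theta)\dot Q_0-\dot\theta\}+(\theta\dot Q_1+\dot\theta)\exp\ell=0$. By Lemma~\ref{lem:ratio} with $a=d$, both coefficients vanish. Their constant terms give $\dot\theta=0$, and then $\dot Q_0=\dot Q_1=0$.

(ii) Write the identity as $F_0+F_1=F_2+F_3$, with $F_a=w_a\exp Q_a$ and $w_a>0$. If $\tilde\theta\in\{0,1\}$, we split the rival's single term in half; the conclusion then gives $\ell=0$, so this case cannot occur. Dividing by $\exp Q_2$, we may assume that $Q_2=0$. Until the last step, set the exceptional variable to zero. Then no $Q_a$ has terms of degree below $k$.

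Let $\calE$ be the derivation that multiplies the degree-$j$ part by $j$. Its kernel is $\R$. Put $g_a=\calE Q_a$ and $h_a=\calE g_a+g_a^2$. Applying $\calE$ once and twice gives
\[
g_0F_0+g_1F_1=g_3F_3,\qquad h_0F_0+h_1F_1=h_3F_3 .
\]

\emph{Step 1: $Q_3$ has a term of degree $k$.} If $g_3=0$, Lemma~\ref{lem:ratio} gives $g_0=g_1=0$, which is false. Let $\gamma$ be the lowest part of $g_3$, and suppose that its degree is $j>k$. Eliminating $F_3$ gives a relation between $F_0$ and $F_1$ with coefficients $g_3h_z-h_3g_z$, of degree at most $3d$. Both vanish, since $\tau(\ell)\ge kp>6d^2$. Their parts of degree $j+k$ are $(k-j)\gamma$ times the degree-$k$ part of $g_z$. Hence $\gamma\ell_k=0$. Lemma~\ref{lem:zerodiv} gives $\ell_k^{2d+1}=0$, which contradicts $p>5d^2$.

\emph{Step 2: match the components on a subpanel.} Choose a monomial $t^S$ of $Q_3$ with $|S|=k$. A bar denotes setting the variables in $S$ to zero. The coefficient of $t^S$ in $F_a$, as an element in the other variables, is $P_a\bar F_a$ with $\deg P_a\le k(d-1)$. Here $P_2=0$ and $P_3$ is a unit, and
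\begin{equation}
P_0\bar F_0+P_1\bar F_1=P_3\bar F_3 .
\label{eq:coefficient}
\end{equation}
Put $A=2k(d-1)+d$. Since $(\ell_k-\bar\ell_k)^{k+1}=0$, we have $\bar\ell_k^{\,p-k}\ne0$, and so $\tau(\bar\ell)\ge k(p-k)>2dA$. By Lemma~\ref{lem:ratio}, every relation between $\bar F_0$ and $\bar F_1$ with coefficients of degree at most $A$ is trivial. We use this four times.

Let $c_z=P_z\bar F_z/(P_3\bar F_3)$, so that $c_0+c_1=1$ by \eqref{eq:coefficient}. The two elements
\[
P_3^2\bar F_3\,\calE c_z=\{P_3\calE P_z-P_z\calE P_3+P_zP_3(\bar g_z-\bar g_3)\}\bar F_z
\]
sum to zero. Both therefore vanish, and $c_0,c_1$ are real numbers. Next, the relation $c_1P_0\bar F_0=c_0P_1\bar F_1$ gives $c_1P_0=c_0P_1=0$. Relabel so that $c_1\ne0$. Then $P_0=0$, and \eqref{eq:coefficient} turns the original identity into
\begin{equation}
\bar F_0+(1-P_1/P_3)\bar F_1=w_2 .
\label{eq:threeterm}
\end{equation}
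Apply $\calE$ and multiply by $P_3^2$. The coefficient of $\bar F_0$ is $P_3^2\bar g_0$, so $\bar g_0=0$ and $\bar F_0=w_0$. Now \eqref{eq:threeterm} reads $(1-w_2/w_0)P_3\bar F_0+(P_3-P_1)\bar F_1=0$, so $w_2=w_0$. Thus $\bar F_0=\bar F_2$, and hence $\bar F_1=\bar F_3$.

\emph{Step 3: restore the deleted variables.} The ratios $F_2/F_0$ and $F_3/F_1$ are exponentials of elements of degree at most $d$ in an ideal generated by at most $k+1$ variables. They therefore have degree at most $(k+1)d$. Since $\tau(\ell)>2(k+1)d^2$, Lemma~\ref{lem:ratio} applies to $(1-F_2/F_0)F_0+(1-F_3/F_1)F_1=0$. Both ratios equal one.
\end{proof}

\subsection{Stability and confidence sets}

Let $\|\cdot\|$ be the maximum norm on probability vectors.

\begin{theorem}[Lipschitz identification]\label{thm:stable}
Let $f_0,f_1$ be binary $(d,r)$-laws, with $0<\theta<1$ and $\E_{f_1}R_1>\E_{f_0}R_1$. Assume one of the following.
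\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=1pt]
\item $r=0$ and more than $6d^2$ reports are informative.
\item $d\ge2$ and there are $48d^2$ pairs of groups $(I_b,I_b')$, all groups disjoint, with $\rank D[I_b,I_b']\ge8r+7$.
\end{enumerate}
Then there is a finite $L$, depending on $(\theta,f_0,f_1)$, such that
\[
|\tilde\theta-\theta|\le L\,\|\tilde\pi-\pi\|
\]
for every oriented mixture $\tilde\pi=(1-\tilde\theta)\tilde f_0+\tilde\theta\tilde f_1$ of binary $(d,r)$-laws.
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of oriented rivals with $|\tilde\theta^{(j)}-\theta|>j\|\tilde\pi^{(j)}-\pi\|$. In particular $\tilde\pi^{(j)}\to\pi$. Pass to a subsequence along which the rivals' weights and component laws converge.

Consider case (b). Discard the pair that contains report~1, if there is one. At least $48d^2-1\ge9(5d^2+1)$ pairs remain. For each $j$, choose subspaces of codimension $4r+3$ in $\R^{I_b}$ and $\R^{I_b'}$. Take them orthogonal to all $4r$ loading vectors and to the three differences between the mean of $f_0$ and the means of the other three laws. Along a further subsequence these subspaces converge. By the rank condition, the limits contain vectors $u_b,v_b$ with $u_b^\top Dv_b\ne0$. Choose $u_b^{(j)}\to u_b$ and $v_b^{(j)}\to v_b$ in the $j$th subspaces.

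Keep $t_1$, substitute $x_bu_b^{(j)}$ and $y_bv_b^{(j)}$ on the groups, and set all other variables to zero. Each term $\psi(\lambda)$ becomes a multiple of $t_1$. The true and rival decompositions thus become factor-free parameters $\omega^{(j)}$ and $\tilde\omega^{(j)}$. They converge to limits $\omega$ and $\tilde\omega$, and
\begin{equation}
\|\Gamma(\tilde\omega^{(j)})-\Gamma(\omega^{(j)})\|=O\bigl(\|\tilde\pi^{(j)}-\pi\|\bigr).
\label{eq:close}
\end{equation}
When $t_1=0$, the four limiting exponents have equal linear parts, and $\ell_2$ contains the disjoint monomials $x_by_b$. Lemma~\ref{lem:matching} gives $\ell_2^{5d^2+1}\ne0$. So Proposition~\ref{prop:nofactor} applies with $k=2$. In case (a), no substitution is needed and it applies with $k=1$.

In both cases $\tilde\omega=\omega$, because the coefficient of $t_1$ rules out a swap. The derivative of $\Gamma$ at $\omega$ is injective, so $\Gamma$ restricted to a neighborhood of $\omega$ has a Lipschitz inverse. By \eqref{eq:close}, $|\tilde\theta^{(j)}-\theta|=O(\|\tilde\pi^{(j)}-\pi\|)$, a contradiction.
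\end{proof}

Condition (b) can be met with $96d^2(8r+7)$ reports. It then asks only that certain square blocks of $D$ be nonsingular, which holds for almost every value of the pairwise covariances.

\paragraph{Sampling uncertainty.} Let $\widehat\pi$ be the empirical law of $N$ independent items. Put $\varepsilon_N=\{\log(2^{n+1}/\alpha)/(2N)\}^{1/2}$, the band used by \citet{CRT2026}. Let $\widehat\Theta$ collect the prevalences of all oriented mixtures of $(d,r)$-laws within $\varepsilon_N$ of $\widehat\pi$. By Hoeffding's inequality, $\|\widehat\pi-\pi\|\le\varepsilon_N$ with probability at least $1-\alpha$. On that event $\widehat\Theta$ covers $\theta$ in every oriented model, whether identified or not. Under the conditions of Theorem~\ref{thm:stable}, it also lies within $2L\varepsilon_N$ of $\theta$.

\paragraph{Approximate additivity.} Suppose the class-conditional laws are only required to lie within $\eta$ of an oriented pair of $(d,r)$-laws. If the true laws are within $\eta$ of a pair that satisfies Theorem~\ref{thm:stable}, the triangle inequality places the identified set within $2L\eta$ of $\theta$. Here $L$ is the constant for that pair.

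\subsection{Sharpness of the quadratic bound}

\begin{theorem}[The exact first-order threshold]\label{thm:sharp}
Let $r=0$ and $0<\theta<1$. If at least $2d^2+1$ reports are informative, the derivative of $\Gamma$ is injective.

Conversely, there is a binary panel of $2d^2$ informative reports, generated as in Proposition~\ref{prop:components}, and a path of such models with prevalence $\theta+\eta$ and $\|\pi_\eta-\pi\|=O(\eta^2)$. At this panel, any confidence set with uniform coverage $1-\alpha>1/2$ over oriented models has diameter of order at least $N^{-1/4}$, with probability bounded away from zero.
\end{theorem}

\begin{proof}
The number of informative reports is $\nu(\ell_1)\le\tau(\ell)$, so the first claim follows from Proposition~\ref{prop:nofactor}(i).

For the converse, take $2d$ models and $d$ prompts. For small $\epsilon>0$, put
\[
s_j=\epsilon\sum_{m=1}^dt_{jm},\qquad p=\prod_{j\le d}(1+s_j),\qquad q=\prod_{j>d}(1-s_j),\qquad\mu=\frac12\sum_{j,m}t_{jm}.
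\]
Both $p$ and $q$ have degree $d$. Their logarithms have degree at most $d$, because $s_j^{d+1}=0$. Set $Q_1=\mu+\log p$ and $Q_0=\mu+\log q$. The mean of every report is higher by $\epsilon$ in class~1. Along the path
\[
\Bigl(\theta+\eta,\ \ Q_0-\eta\,\frac{p-1}{1-\theta},\ \ Q_1+\eta\,\frac{q-1}{\theta}\Bigr),
\]
the derivative of $\Gamma$ at $\eta=0$ is $q\exp Q_1-p\exp Q_0=0$.

These exponents come from error components. For each cumulant $\kappa_S\ne0$ with $2\le|S|\le d$, take a source of signs indexed by $S$, uniform subject to their product being the sign of $\kappa_S$. Add each sign, times $|\kappa_S|^{1/|S|}$, to the conditional mean of its report. This source contributes exactly $\kappa_St^S$ to $\log G$. For small $\epsilon$ and $\eta$, all conditional means stay near $1/2$, so the laws exist and have full support.

The Hellinger distance between $\pi_\eta$ and $\pi$ is therefore $O(\eta^2)$. Take $\eta=cN^{-1/4}$, with $c$ so small that the two sample laws are within $(1-2\alpha)/2$ in total variation. Under $\pi$, the confidence set then contains both $\theta$ and $\theta+\eta$ with probability at least $(1-2\alpha)/2$.
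\end{proof}

The threshold is three reports under independence and nine under pairwise dependence. A count of parameters would suggest $2d+1$, so it understates the worst case by a factor of about $d$.

\section{Extension: regression on a latent label}\label{sec:regression}

Let $V$ be an outcome and $Z$ a vector of covariates, observed together with $R$. Let $\beta$ be the coefficient vector in the best linear predictor of $V$ given $(1,Z,X^*)$. Assume finite second moments and a nonsingular design matrix.

\begin{corollary}[Differential misclassification]\label{cor:regression}
Suppose that, for each coordinate $W$ of $(V,Z)$, the vector $(R,W)$ has a $(d,r)$-law in each class. Let $0<\theta<1$, and impose the orientation of Remark~\ref{rem:orient}, with strict inequality at the truth. If $D$ has an off-diagonal block of rank greater than $4r+C_d(r+1)$, then $\beta$ is point identified.
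\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:dichotomy} to the panel $(R,W)$. It identifies $\theta$ and $\E[W\mid X^*=1]$, and hence $\E[X^*W]$. These are the only unobserved moments in the normal equations.
\end{proof}

The outcome may load on the factors and on the local sources. Labeling errors may therefore be correlated with the outcome given the truth.

\section{Practical recommendations}\label{sec:recommendations}

\paragraph{Use benchmarks to study dependence.} The rank conditions concern how error covariances differ between positive and negative items. A labeled benchmark can be used to assess that structure. Its numerical error rates need not carry over to the target population.

\paragraph{Give the same prompts to several models, and keep the pairing.} In Theorem~\ref{thm:design} the shared effect of a prompt is the source of identification. Separate counts for each model discard it.

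\paragraph{Defend additivity.} Apart from the label, the model allows no pervasive variable that changes covariances at high rank. Item difficulty would do so if it switched all local dependence on or off. Finitely many such item types can be treated as extra classes in Theorem~\ref{thm:structure}, although assigning labels to them needs a further restriction. A continuum of such types is not covered.

\paragraph{Keep calibration for small panels.} With factors, our sufficient panel sizes run to hundreds of reports or more. We have not optimized the constants, including the factor $4$ in Theorem~\ref{thm:dichotomy}, and we give no efficient algorithm for $\widehat\Theta$. With a few reports, the bounds of \citet{CRT2026} remain the appropriate tool.

\section{Conclusion}

Suppose that LLM errors combine common factors and local sources additively. Then prevalence fails to be identified, up to labels, only if the panel can be explained without a latent label, after a bounded deletion and with four times as many factors. A conditionally independent panel is uninformative once one factor is allowed. A panel whose agreement pattern changes with the truth at high enough rank identifies prevalence and accuracies without validation data.

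\begin{thebibliography}{99}
\small

\bibitem[Albert and Dodd(2004)]{AlbertDodd2004}
Albert, P.~S. and Dodd, L.~E. (2004). A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. \emph{Biometrics}, 60:427--435.

\bibitem[Allman et~al.(2009)]{AMR2009}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37:3099--3132.

\bibitem[Anderson and Rubin(1956)]{AndersonRubin1956}
Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium}, 5:111--150.

\bibitem[Balasubramanian et~al.(2026)]{BPK2026}
Balasubramanian, K., Podkopaev, A., and Kasiviswanathan, S.~P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.

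\bibitem[Belkin and Sinha(2010)]{BelkinSinha2010}
Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{Proceedings of FOCS}.

\bibitem[Bruns and Herzog(1998)]{BrunsHerzog1998}
Bruns, W. and Herzog, J. (1998). \emph{Cohen--Macaulay Rings}, revised edition. Cambridge University Press.

\bibitem[Chen et~al.(2026)]{CRT2026}
Chen, X., Rambachan, A., and Tamer, E. (2026). Partial identification from LLM prompts. arXiv:2606.15031.

\bibitem[Dawid and Skene(1979)]{DawidSkene1979}
Dawid, A.~P. and Skene, A.~M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28:20--28.

\bibitem[Dell and Rambachan(2026)]{DellRambachan2026}
Dell, M. and Rambachan, A. (2026). The measurement revolution? Credible measurement and inference in the age of AI. arXiv:2608.23524.

\bibitem[Egami and Shin(2026)]{EgamiShin2026}
Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

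\bibitem[Gottlieb(1966)]{Gottlieb1966}
Gottlieb, D.~H. (1966). A certain class of incidence matrices. \emph{Proceedings of the American Mathematical Society}, 17:1233--1237.

\bibitem[Hall and Zhou(2003)]{HallZhou2003}
Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Annals of Statistics}, 31:201--224.

\bibitem[Holtz-Eakin et~al.(1988)]{HNR1988}
Holtz-Eakin, D., Newey, W., and Rosen, H.~S. (1988). Estimating vector autoregressions with panel data. \emph{Econometrica}, 56:1371--1395.

\bibitem[Hu(2008)]{Hu2008}
Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics}, 144:27--61.

\bibitem[Kruskal(1977)]{Kruskal1977}
Kruskal, J.~B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.

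\bibitem[Liu and Moitra(2021)]{LiuMoitra2021}
Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. \emph{Proceedings of STOC}.

\bibitem[Mont\'ufar and Morton(2017)]{MontufarMorton2017}
Mont\'ufar, G. and Morton, J. (2017). Dimension of marginals of Kronecker product models. \emph{SIAM Journal on Applied Algebra and Geometry}, 1:126--151.

\bibitem[Qu et~al.(1996)]{QuTanKutner1996}
Qu, Y., Tan, M., and Kutner, M.~H. (1996). Random effects models in latent class analysis for evaluating accuracy of diagnostic tests. \emph{Biometrics}, 52:797--810.

\bibitem[Rigobon(2003)]{Rigobon2003}
Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics}, 85:777--792.

\bibitem[Stanghellini and Vantaggi(2013)]{StanghelliniVantaggi2013}
Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. \emph{Bernoulli}, 19:1920--1937.

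\bibitem[Streitberg(1990)]{Streitberg1990}
Streitberg, B. (1990). Lancaster interactions revisited. \emph{Annals of Statistics}, 18:1878--1885.

\bibitem[Sturmfels and Zwiernik(2013)]{SturmfelsZwiernik2013}
Sturmfels, B. and Zwiernik, P. (2013). Binary cumulant varieties. \emph{Annals of Combinatorics}, 17:229--250.

\bibitem[Yu(1999)]{Yu1999}
Yu, Y. (1999). The permanent rank of a matrix. \emph{Journal of Combinatorial Theory, Series A}, 85:237--242.

\end{thebibliography}

\end{document}
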